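# When is Maronna's M-estimator Wishart? A sharp threshold for robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust PCA is commonly analyzed by treating a scatter $M$-estimator as a Wishart matrix with fewer degrees of freedom. We determine when this substitution is correct for all events at once. Consider $n$ complex compound-Gaussian samples in dimension $p\to\infty$, with $p\le n^{1-\varepsilon}$. The trace-normalized $M$-estimator is asymptotically Wishart in total variation if and only if $n\gg\sigma_1^2p^3$, where $\sigma_1$ is the first scale factor of the Gaussian-Core Wishart Equivalent. Far below this threshold, the estimator is asymptotically singular with respect to every Wishart law with the same scatter. Student's and Tyler's estimators satisfy the condition throughout the regime. Huber's estimator in $K$-distributed clutter requires $n\gg p^2$, and the weight scaling used in random matrix theory requires $n\gg p^3$. We also prove that a weighted sum of two Wishart matrices is a valid substitute as soon as $n\gg\sigma_1p^2\log p$.

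## I. Introduction

$M$-estimators of scatter [1], [2] are the usual replacement for the sample covariance matrix (SCM) under heavy-tailed complex elliptically symmetric (CES) distributions [3]. No closed form is known for their law. In practice it is replaced by a Wishart law, so that the Gaussian theory of principal components, adaptive filters and detectors can be reused.

There are two justifications in fixed dimension $p$. First, up to scale, an $M$-estimator built on $n$ samples has the limiting covariance of an SCM built on $n/\vartheta_1$ Gaussian samples, for an explicit $\vartheta_1$ [3], [4]. Second, Drašković and Pascal [5] coupled the estimator with the SCM of the unobserved Gaussian cores of the data, now called the Gaussian-Core Wishart Equivalent (GCWE). Up to scale, the variance of the difference is governed by a factor $\sigma_1$, which is often small. Drašković, Breloy and Pascal [6] extended this comparison to the eigenvalue decomposition (EVD), in order to quantify when Wishart results may be plugged in. A limit at fixed $p$, however, cannot tell how many samples the substitution needs.

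In growing dimension, norm bounds and limiting spectra are known for Tyler's estimator [7], [8], [11] and for Maronna's [9], [10]. In particular, [9] approximates Maronna's estimator by a weighted SCM in operator norm. Such results do not identify the law of the estimator. In total variation, a real Wishart matrix is known to be asymptotically Gaussian exactly when $n\gg p^3$ [12], [13]. The approximation of a sum of Wishart matrices by a single one is studied in [14], [15], but there the weights do not depend on the sample.

This paper answers the question raised in [6] with a necessary and sufficient condition. We obtain:

- **A sharp threshold.** The joint law of all eigenvectors and normalized eigenvalues is asymptotically that of a Wishart matrix if and only if $n\gg\sigma_1^2p^3$. The result holds for every scatter matrix and needs no eigengap.
- **A substitute below the threshold.** A combination of two Wishart matrices, with explicit weights, is valid when $n\gg\sigma_1p^2\log p$.

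The proofs start from an exact representation of the estimator as a mixture of Wishart laws, which follows from equivariance and the classical polar decomposition of a Gaussian matrix. The mixture supplies enough smoothing to run Lindeberg's replacement method in total variation. We also use integration by parts on the unitary group, as in [16], and the second-moment formula for Gaussian mixtures used in covariance testing [17]. Our lower bound relies on a cubic statistic, as does that of [12].

Section II gives the model. Section III states the threshold and Section IV the weighted approximation. Section V treats the usual estimators, and Section VI concludes. Proofs are in the appendices.

*Notations.* $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms of a matrix. We write $\langle A\rangle=\operatorname{tr}A/p$, and $[A]=A/\langle A\rangle$ is the *shape* of $A$. The distance $d_{\rm TV}$ is the supremum over events of the difference of probabilities. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\gg b$ for $b/a\to0$. Constants may change from line to line and never depend on $n$, $p$ or $\Sigma$.

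## II. Background

### A. CES distributions and Gaussian cores

We observe i.i.d. compound-Gaussian vectors
$$z_i=\sqrt{\tau_i}\,\Sigma^{1/2}g_i,\qquad g_i\sim\mathcal{CN}(0,I_p),\qquad i=1,\dots,n,$$
where $\Sigma$ is positive definite and the texture $\tau_i>0$ is independent of $g_i$. The Gaussian core of $z_i$ is $\Sigma^{1/2}g_i$, and its modular variate is $Q_i=\tau_i\|g_i\|_2^2$.

**(A1)** The law of $\log\tau$ is log-concave, possibly a point mass, and does not depend on $n$.

This covers Gaussian, Student $t$ and $K$-distributed data, as well as log-normal, Weibull and inverse Gaussian textures.

### B. M-estimators and SCM

An $M$-estimator solves
$$\widehat\Sigma=\frac1n\sum_{i=1}^nu(z_i^H\widehat\Sigma^{-1}z_i)\,z_iz_i^H. \tag{1}$$
The weight function $u>0$ may depend on $p$. Put $\Psi(t)=tu(t)$.

**(A2)** The function $u$ is nonincreasing, $\Psi$ is nondecreasing, and $\Psi\le Kp$ for a constant $K$. Either $\Psi(0^+)<p<\Psi(\infty)$, or $\Psi\equiv p$ (Tyler's estimator).

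We prove below that a solution exists with probability tending to one and that its shape is unique. When there is no solution, $\widehat\Sigma$ denotes the SCM.

### C. Standard asymptotic regime and GCWE

Let $\sigma$ solve $\mathbb E\Psi(\sigma Q)=p$, and set
$$f(x)=\Psi(\sigma e^x)/p,\qquad \xi=\log Q,\qquad \omega=f(\xi),\qquad\kappa=\mathbb Ef'(\xi).$$
Then $\mathbb E\omega=1$, and (A2) gives $0\le f'\le f\le K$. The scale factors of [5], [6] are
$$\vartheta_1=\frac{p(p+1)}{(p+\kappa)^2}\,\mathbb E\omega^2,\qquad \sigma_1=\vartheta_1-1=\operatorname{Var}\omega+O(1/p). \tag{2}$$
For compound-Gaussian data, the expression for $\sigma_1$ in [6] reduces to $\vartheta_1-1\ge0$ by (4) below. We also need the third-order quantity
$$\Delta=\mathbb E\omega^3-(\mathbb E\omega^2)^2=\mathbb E\big[\omega(\omega-\mathbb E\omega^2)^2\big]\ge0 .$$

### D. Growing dimension

**(A3)** As $n\to\infty$, we have $p\to\infty$ and $p\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

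**(A4)** Either $\sigma_1\to0$, or $f'$ is $K$-Lipschitz.

The first alternative in (A4) admits nonsmooth weights such as Huber's. Assumptions (A1)–(A4) are in force throughout.

## III. Wishart approximation of M-estimators' eigenvalue decomposition

For an integer $\nu\ge1$, let $W_\nu$ be the SCM of $\nu$ independent $\mathcal{CN}(0,\Sigma)$ vectors. Define
$$d_n(\nu)=d_{\rm TV}\big([\widehat\Sigma],[W_\nu]\big),\qquad \eta_n=\sigma_1\sqrt{p^3/n}.$$
By equivariance, $d_n(\nu)$ does not depend on $\Sigma$.

**Theorem III.1 (Sharp threshold).**

1. $d_n(\lfloor n/\vartheta_1\rfloor)\le C\eta_n+o(1)$.
2. If $\liminf\eta_n>0$, then $\liminf\,\inf_\nu d_n(\nu)>0$. If $\eta_n\to\infty$, then $\inf_\nu d_n(\nu)\to1$.

In particular, $\inf_\nu d_n(\nu)\to0$ if and only if $n\gg\sigma_1^2p^3$.

*Proof.* See Appendix D. ∎

**Remark III.1.**

- A shape is determined by its eigenprojectors and normalized eigenvalues. The theorem is therefore a statement about the joint law of the whole EVD. Above the threshold, every scale-invariant Wishart probability transfers with error $o(1)$, uniformly in $\Sigma$ and in the event.
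- Part 2 is witnessed by a function of the eigenvalues of $\Sigma^{-1}\widehat\Sigma$. It does not assert that every individual Wishart formula fails below the threshold.
- The normalization is natural. For Student's estimator, the factor $\sigma_2$ of [6], which governs the overall scale, does not vanish as $p$ grows.
- The Gaussian approximation of a Wishart matrix needs $n\gg p^3$. The theorem gives $\sigma_1$ an operational meaning: the Wishart approximation of an $M$-estimator needs $\sigma_1^2$ times that sample size.

## IV. Weighted Wishart approximation

**Theorem IV.1 (Three-moment theorem).** Suppose $n\gg\sigma_1p^2\log p$. Let $w_1,\dots,w_n\ge0$ be i.i.d., bounded uniformly in $n$ and independent of the $g_i$, with $\mathbb Ew=1$ and $\mathbb Ew^2=\vartheta_1$. Let $\widehat\Sigma_w=\frac1n\sum_iw_i\Sigma^{1/2}g_ig_i^H\Sigma^{1/2}$. Then
$$d_{\rm TV}\big([\widehat\Sigma],[\widehat\Sigma_w]\big)\le C\,|\mathbb E\omega^3-\mathbb Ew^3|\sqrt{p^3/n}+o(1).$$

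*Proof.* See Appendix C. ∎

A single Wishart matrix corresponds to weights in $\{0,\vartheta_1\}$, which miss the third moment by $\Delta+O(1/p)$. Two free weight values are enough to match it.

**Corollary IV.1 (Two-Wishart equivalent).** Suppose $\sigma_1\ge1/p$ and $n\gg\sigma_1p^2\log p$. Let $w_-<w_+$ be the roots of
$$w^2-(\vartheta_1+\Delta/\sigma_1)\,w+\Delta/\sigma_1=0,$$
and let $N$ be binomial with parameters $n$ and $(1-w_-)/(w_+-w_-)$. Then
$$d_{\rm TV}\Big([\widehat\Sigma],\ \big[w_+NW_N+w_-(n-N)W'_{n-N}\big]\Big)\to0,$$
where the two SCMs are independent given $N$.

*Proof.* The quadratic is nonnegative at $0$ and equals $-\sigma_1$ at $1$, so $0\le w_-<1<w_+$. The roots are bounded because $\Delta\lesssim\sigma_1$ by Lemma 1 and (2). By the quadratic equation, the law with mean one on $\{w_-,w_+\}$ has $\mathbb Ew^2=\vartheta_1$ and $\mathbb Ew^3=\vartheta_1^2+\Delta=\mathbb E\omega^3+O(1/p)$. Apply Theorem IV.1. ∎

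If $\sigma_1<1/p$, a single Wishart matrix already suffices by Theorem III.1.

## V. Examples

### A. Thresholds for the usual estimators

| Estimator | Data | Order of $\sigma_1$ | Wishart if and only if |
|---|---|---|---|
| Tyler; Student with fixed $d$ | any satisfying (A1) | at most $1/p$ | always, under (A3) |
| Huber | Gaussian | at most $1/p$ | always, under (A3) |
| Huber | Student $t$ | $1/(\sqrt p\log p)$ | $n\gg p^2/\log^2p$ |
| Huber | $K$-distributed | $1/\sqrt p$ | $n\gg p^2$ |
| Student with $d=2p^a$, $\frac12<a\le1$ | Student $t$ | $p^{2a-2}$ | $n\gg p^{4a-1}$ |

By (2), it suffices to compute $\operatorname{Var}\omega$ in each case.

*Student's estimator.* Here $u(t)=(2p+d)/(d+2t)$, so $\operatorname{Var}\omega\le\sup f-1=d/(2p)$. Tyler's estimator is the case $d=0$. With $\alpha=d/(2p)$ and $x=\sigma Q/p$,
$$\omega=1+\alpha\,\frac{x-1}{x+\alpha}.$$
For $t$-distributed data, $1/\tau$ is nondegenerate and has all moments. Hence $\operatorname{Var}\omega\asymp\alpha^2$ for $\alpha\le1$. A constant $\alpha$ is the scaling of [9]. In that case one Wishart matrix needs $n\gg p^3$, whereas two suffice for $n\gg p^2\log p$.

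*Huber's estimator.* Here $\Psi(t)=p\min(t,k)/\mathbb E\min(\|g\|_2^2,k)$, where $k$ is a quantile of $\|g\|_2^2$ of fixed order in $(0,1)$. Thus $\sup f=1+h$ with $h\asymp p^{-1/2}$. We can write $\omega=(1+h)(1-V)$, where $V=(1-Q/t_0)_+$ and $t_0$ is determined by $\mathbb EV=h/(1+h)$.

- For Gaussian data, $t_0=k$ and $\operatorname{Var}V\lesssim1/p$.
- For a Gamma texture of shape $a$, $\mathbb P(Q\le xp)\asymp x^a$ uniformly in $x\le1$. Hence $\mathbb EV^2\asymp\mathbb EV\asymp p^{-1/2}$.
- For $t$ data with $d_0$ degrees of freedom, put $y=d_0p/(2t_0)$. When $y\asymp\log p$, the Gamma tail gives $\mathbb EV^j\asymp y^{d_0/2-1-j}e^{-y}$ for $j=1,2$. Hence $y\sim\frac12\log p$ and $\mathbb EV^2\asymp p^{-1/2}/\log p$.

The order $\sigma_1\asymp1/p$, suggested in [5, Sec. III-D] for the commonly used estimators, therefore fails for Huber's estimator in heavy-tailed clutter.

### B. SNR loss and detection

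The SNR loss of the low-rank filter studied in [6] is a bounded function of $[\widehat\Sigma]$. The adaptive normalized matched filter is a function of $[\widehat\Sigma]$ and an independent test vector. By Theorem III.1, their distribution functions differ by at most $C\eta_n+o(1)$ from those obtained with $\lfloor n/\vartheta_1\rfloor$ Gaussian training samples. The bound is uniform in the rank, the steering vector, the detection threshold and $\Sigma$.

## VI. Conclusion

Under (A1)–(A4), the Wishart description of an $M$-estimator's shape holds in total variation exactly when $n\gg\sigma_1^2p^3$. The obstruction is the third moment of the weights, and a second Wishart component removes it. We have not determined the limiting distance when $\eta_n$ has a finite positive limit, nor whether the range of Theorem IV.1 is optimal. Dimensions $p=n^{1-o(1)}$ are also outside our results.

## Appendices

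We take $\Sigma=I$ and pass freely to subsequences. In particular, we may assume that either $\sigma_1\to0$ or $\sigma_1$ is bounded below. Put
$$c=\frac pn,\quad s=\sigma_1+\frac1p,\quad b=\sqrt{spc},\quad\lambda^2=\frac1n+c^2\log p,\quad\mu=\sqrt{sc}+c\log n .$$
Note that $s\lesssim1$ and $\lambda\lesssim\mu\lesssim\sqrt c$. Define
$$r_i=\frac{\|g_i\|_2^2}{p},\qquad\theta_i=\frac{g_i}{\|g_i\|_2},\qquad\Theta_i=p\theta_i\theta_i^H-I,\qquad L(y)=\frac1n\sum_iy_i\Theta_i .$$
Let $v_i=\gamma\omega_i$, with $\gamma=(p+1)/(p+\kappa)$. The directions $\theta_i$ are independent of the variables $(r_i,\xi_i,v_i)$. The Gamma identity
$$\mathbb E[(r-1)\phi(r)]=\tfrac1p\,\mathbb E[r\phi'(r)] \tag{3}$$
gives
$$\mathbb E\,r\omega=1+\kappa/p,\qquad \mathbb E\,rv=\mathbb Er^2,\qquad\mathbb Ev^2=\vartheta_1\mathbb Er^2,\qquad\mathbb E(v-r)^2=\sigma_1\mathbb Er^2. \tag{4}$$
Finally, let $G=(g_1,\dots,g_n)$, $S=[GG^H]$ and $M=[\widehat\Sigma]$. Three lemmas are used throughout.

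**Lemma 1.** We have $\Delta\asymp\operatorname{Var}\omega$, and $|\mathbb Ef(\xi+\delta)-1|\gtrsim|\delta|\operatorname{Var}\omega$ for $|\delta|\le1$.

*Proof.* The variable $\xi$ is log-concave with bounded variance. By [18, Prop. 4.1], its distribution function satisfies $F'\ge\min(F,1-F)/\sqrt{3\operatorname{Var}\xi}$. So $\log(F/(1-F))$ has slope bounded below, and
$$|F(x+\delta)-F(x)|\gtrsim|\delta|\,F(x)(1-F(x)),\qquad|\delta|\le1. \tag{5}$$
If $\omega'$ is an independent copy of $\omega$, it follows that
$$|\mathbb Ef(\xi+\delta)-1|\gtrsim|\delta|\int f'F(1-F)=\tfrac12|\delta|\,\mathbb E|\omega-\omega'|\ge|\delta|\operatorname{Var}\omega/K.$$

The bound $\Delta\lesssim\operatorname{Var}\omega$ follows from $\omega\le K$. Conversely,
$$\operatorname{Var}\omega\le\mathbb E(\omega-\mathbb E\omega^2)^2\le4\Delta+K^2\,\mathbb P(\omega\le\tfrac14).$$
If the last probability is positive, let $x=\sup\{f\le\frac14\}$. Then $1-F(x)\ge3/(4K)$, and $\frac14<f\le\frac12$ on $(x,x+\log2]$ because $f'\le f$. By (5), $\mathbb P(\omega\le\frac14)\lesssim\mathbb P(\frac14<\omega\le\frac12)\le16\Delta$. ∎

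**Lemma 2.** (a) For fixed $y\in\mathbb R^n$, $\mathbb E\|L(y)\|_F^2\le c^2\|y\|_2^2$. With probability at least $1-2e^{-t}$,
$$\|L(y)\|\lesssim\big(\|y\|_2\sqrt{p+t}+\|y\|_\infty(p+t)\big)/n.$$

(b) With probability tending to one, for all $y\in\mathbb R^n$ and all Hermitian $H$,
$$\|L(y)\|_F\lesssim\lambda\|y\|_2,\qquad\|(\operatorname{tr}\Theta_iH)_i\|_2\lesssim n\lambda\|H\|_F,\qquad\|L(y)\|\lesssim\frac{\|y\|_2}{\sqrt p}+c\log n\,\|y\|_\infty .$$

*Proof.* We have $\mathbb E\Theta=0$ and $\|\Theta\|_F^2=p(p-1)$. For traceless $H$,
$$\mathbb E[\Theta\operatorname{tr}(\Theta H)]=\frac{p}{p+1}H. \tag{6}$$
For a unit vector $e$, the variable $e^H\Theta e$ is uniformly subexponential. Bernstein's inequality and a $1/4$-net give (a).

By (6) and the matrix Chernoff inequality [19], the operator $H\mapsto\sum_i\Theta_i\operatorname{tr}(\Theta_iH)$ has norm $O(n+p^2\log p)$ with probability tending to one. This gives the first two bounds in (b).

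For the third, part (a) and a union bound give $\|c\sum_{i\in J}\theta_i\theta_i^H\|\lesssim c\log n$ for all sets $J$ of size $p$. They also give $\|c\sum_{i\le n}\theta_i\theta_i^H\|\le2$. Split $y$ into its $p$ largest entries in modulus and the others, which are at most $\|y\|_2/\sqrt p$. ∎

Conditioning on the radial variables in (a), we get $\|L(r)\|+\|L(v)\|=O_P(\sqrt c)$ and
$$\|L(v-r)\|_F=O_P(b),\qquad\|L(v-r)\|=O_P(\mu),\qquad\|S-I-L(r)\|_F=O_P(c). \tag{7}$$
The last bound uses $S=I+L(r)/\bar r$, where $\bar r$ is the sample mean.

Let $\mathcal W(R)$ be the law of $[UR^{1/2}GG^HR^{1/2}U^H]$, where $U$ is an independent Haar unitary matrix. It depends only on the eigenvalues of $[R]$.

**Lemma 3 (Wishart mixture).** The shape of a solution of (1) is almost surely unique. The law of $M$ is $\mathbb E\,\mathcal W(S^{-1/2}MS^{-1/2})$. The same representation holds for $[\widehat\Sigma_w]$.

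*Proof.* Uniqueness follows the argument of [1]. Given two distinct solutions, we may assume by equivariance that one is $I$ and that the other, $V$, has largest eigenvalue $\ell>1$. For $t=\|z_i\|_2^2$,
$$u(z_i^HV^{-1}z_i)\le u(t/\ell)\le\ell u(t).$$
Evaluate (1) on a top eigenvector $e$. Both inequalities must be equalities whenever $e^Hz_i\ne0$. Then $\Psi$ is constant on $[t/\ell,t]$, so $u$ is strictly decreasing there and $z_i$ lies in the top eigenspace. There are at least $n-p+1\ge p$ such vectors, in general position. Hence $V=\ell I$.

Now write $G=W^{1/2}O$ with $W=GG^H$. The matrix $O$ is independent of $W$, and its law is invariant under left unitary multiplication. By equivariance, $M=[W^{1/2}RW^{1/2}]$, where $R$ is the shape estimated from the columns of $O$ multiplied by the $\sqrt{\tau_i}$. Thus $R=[S^{-1/2}MS^{-1/2}]$ is independent of $W$ and has a unitarily invariant law. The matrices $W^{1/2}RW^{1/2}$ and $R^{1/2}WR^{1/2}$ have invariant laws and the same eigenvalues, so they have the same law. The argument for $\widehat\Sigma_w$ is identical. ∎

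### Appendix A. Linearization of the estimator

**Lemma 4.** Equation (1) has a solution with probability tending to one, and $M=I+L(v)+D$ with
$$\|D\|_F=O_P(\lambda(1+b)),\qquad\|D\|=O_P(\mu).$$
If $\sigma_1$ is bounded below and $n\gg p^2\log p$, then $\|D\|_F=o_P(n^{-1/2})$.

*Proof.* *Step 1: the scale equation.* For $x\in\mathbb R^n$, choose $\delta$ such that the numbers $\omega_i(x)=f(\xi_i+x_i+\delta)$ sum to $n$. Given $x$ and $x'$, put $d=\omega(x)-\omega(x')$. Since $0\le f'\le K$ and $\sum d_i=0$,
$$\|d\|_2^2\le K\sum_id_i(x_i-x_i'+\delta-\delta')\le K\|d\|_2\|x-x'\|_2 .$$
So $\omega(x)$ is well defined and $K$-Lipschitz in $x$.

We claim that $\|\omega(0)-\omega\|_2=O_P(1)$, where $\omega=(\omega_i)_i$. Put $N=n\operatorname{Var}\omega$. The entries of $\omega(0)-\omega$ have a common sign, are at most $K|\delta|$ in modulus, and sum to $O_P(\sqrt N)$. This proves the claim if $N$ is bounded.

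If $N\to\infty$, take $\delta_1=\pm A/\sqrt N$ with $A$ large. By Lemma 1, the sum $\sum_i|f(\xi_i+\delta_1)-f(\xi_i)|$ has mean $\gtrsim A\sqrt N$. Its variance is at most $K|\delta_1|$ times its mean. Since $\sum_i(\omega_i-1)=O_P(\sqrt N)$, Chebyshev's inequality and monotonicity give $\delta=O_P(N^{-1/2})$. The claim follows.

*Step 2: quadratic forms.* Let $|y|_0$ be the Euclidean distance from $y$ to the constant vectors. Put $M_a=I+L(a)$ and $q_i(a)=\theta_i^HM_a^{-1}\theta_i$. The matrix $M^{(i)}=M_\omega-c\omega_i\theta_i\theta_i^H$ is independent of $\theta_i$, and
$$q_i(\omega)=\frac{t_i}{1+c\omega_it_i},\qquad t_i=\theta_i^H(M^{(i)})^{-1}\theta_i .$$
With probability tending to one, $\|M^{(i)}-I\|\le C\sqrt c$ for all $i$. Given such an $M^{(i)}$, the variable $t_i$ has variance $O(1/n)$. Its conditional mean is $\langle(M^{(i)})^{-1}\rangle=\langle M_\omega^{-1}\rangle+O(1/n)$. Therefore $\sum_i(t_i-\langle M_\omega^{-1}\rangle)^2=O_P(1)$. As $c^2\sum_i(\omega_i-1)^2=O_P(b^2)$, we obtain $|q(\omega)|_0=O_P(1+b)$.

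*Step 3: a fixed point.* Let $\rho=2\|\omega(0)-\omega\|_2+C_1|q(\omega)|_0=O_P(1+b)$, with $C_1$ large, and let
$$\mathcal A=\{a\in[0,2K]^n:\|a-\omega\|_2\le\rho\}.$$
By Lemma 2(b), $\|M_a-I\|=o_P(1)$ uniformly on $\mathcal A$. For $a\in\mathcal A$, let $x$ be the vector $\log q(a)$ minus its mean. Define
$$a_i'=\omega_i(x)e^{-x_i}/m,\qquad m=\frac1n\sum_j\omega_j(x)e^{-x_j}.$$
Then $\|x\|_\infty=o_P(1)$ and $m=1+O(\|x\|_2/\sqrt n)$. Hence $0\le a_i'\le2K$, and
$$\|a'-\omega\|_2\le\|\omega(0)-\omega\|_2+C\|x\|_2.$$
For $H=M_a^{-1}-M_\omega^{-1}$, we have $q_i(a)-q_i(\omega)=\langle H\rangle+\operatorname{tr}(\Theta_iH)/p$. Lemma 2(b) gives
$$\|x\|_2\lesssim|q(a)|_0\lesssim|q(\omega)|_0+\frac{n\lambda^2}{p}\|a-\omega\|_2 .$$
Since $n\lambda^2/p=1/p+c\log p\to0$, the continuous map $a\mapsto a'$ sends $\mathcal A$ into itself with probability tending to one. Brouwer's theorem gives a fixed point $a$.

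The entries of $a$ have mean one, so $M_a=c\sum_ia_i\theta_i\theta_i^H$. Also $a_iq_i(a)$ is proportional to $\omega_i(x)$, and $\operatorname{tr}(M_a^{-1}M_a)=p$ shows that the factor is one. Thus $M_a=c\sum_i\omega_i(x)\theta_i\theta_i^H/q_i(a)$. This is (1) for a multiple of $M_a$, so $M=M_a$.

We have $D=L(a-\omega)-(\gamma-1)L(\omega)$, and the second term has Frobenius norm $O_P(n^{-1/2})$. Lemma 2(b) now gives the Frobenius bound. It also gives the operator bound, by its first inequality when $b\le1$ and its third when $b>1$.

*Step 4: the refinement.* Under the additional hypotheses, $b\to0$, $\lambda\asymp n^{-1/2}$, and $f'$ is Lipschitz. At the fixed point, $\|x\|_2=O_P(1)$ and $m-1=O_P(n^{-1/2})$. Moreover $|\sum_if(\xi_i+\delta)-n|\le K\|x\|_1=O_P(\sqrt n)$, so the argument of Step 1 gives $\delta=O_P(n^{-1/2})$. Up to a vector of Euclidean norm $o_P(1)$,
$$a_i-\omega_i=(f'(\xi_i)-\omega_i)x_i+\delta f'(\xi_i)+(1-m)\omega_i .$$
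By Lemma 2(a), the last two terms contribute $O_P(c)=o_P(n^{-1/2})$ to $L(a-\omega)$ in Frobenius norm.

Next, $\|M^{-1}-I+L(\omega)\|_F=o_P(p/\sqrt n)$. By Lemma 2(b), $x_i=-\operatorname{tr}(\Theta_iL(\omega))/p$ up to a vector of norm $o_P(1)$. The centering does not matter here, since the mean of the right side is $O_P(c)$.

By (6) and the matrix Bernstein inequality [19], the operator
$$H\mapsto\frac1n\sum_i(\omega_i-f'(\xi_i))\,\Theta_i\operatorname{tr}(\Theta_iH)$$
on traceless matrices equals $(1-\kappa)\,\mathrm{Id}+o_P(1)$ in norm. Hence $L(a-\omega)=\frac{1-\kappa}{p}L(\omega)+o_P(n^{-1/2})$ in Frobenius norm. Since $\gamma-1=(1-\kappa)/(p+\kappa)$, the proof is complete. ∎

### Appendix B. Two estimates for Wishart mixtures

A direct Kullback–Leibler bound would allow us to discard $D$ only if $\|D\|_F\ll n^{-1/2}$. Lemma 4 does not give this when $n\lesssim p^2$. The next lemma uses the Haar rotation to improve on that bound.

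**Lemma 5 (Stability).** Fix $k\ge1$ and $C_0$. Suppose $[R_j^{-1}]=I+\sqrt cB_j$ and $\|B_j\|\le\beta\le C_0$ for $j=0,1$. For large $n$,
$$d_{\rm TV}(\mathcal W(R_0),\mathcal W(R_1))\le C_{k,C_0}\|B_1-B_0\|_F\big(\|B_0\|_F+\|B_1\|_F+\sqrt p\,\beta^k+p^{-3/2}\big).$$

*Proof.* Put $\dot B=B_1-B_0$ and $B=B_0+t\dot B$ for $t\in[0,1]$. Both are traceless. A subscript $U$ denotes conjugation by $U$. Given a Haar matrix $U$, let $T$ be the SCM of $n$ Gaussian vectors with covariance $(I+\sqrt cB_U)^{-1}$, and put $A=(T-I)/\sqrt c$.

The conditional density of $U$ given $T$ is proportional to $\exp(-p\operatorname{tr}B_UA)$. The score of $T$ with respect to $t$ is the centered version of
$$-p^2\,\mathbb E\big[\langle\dot B_UA\rangle\mid T\big]. \tag{8}$$
The total variation distance is at most the integral over $t$ of the standard deviation of (8).

Call a product of normalized traces of words in $A,B_U,\dot B_U$ a *monomial* if $\dot B_U$ occurs exactly once. A word is *mixed* if it contains both $A$ and a conjugated letter. Consider a monomial $\langle\Phi\rangle\Pi$ with $\Phi$ mixed. Rotate $\Phi$ cyclically so that it starts with a conjugated letter and ends with $A$.

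Let $\partial_X$ be the derivative along $U\mapsto e^{hX}U$, extended complex-linearly in $X$. Thus $\partial_XB_U=XB_U-B_UX$, and likewise for $\dot B_U$. For the matrix units $e_{ij}$, Haar invariance gives
$$\sum_{i,j}\int\partial_{e_{ij}}\big(\Phi_{ij}\,\Pi\,e^{-p\operatorname{tr}B_UA}\big)\,dU=0 .$$
Use $\sum_{i,j}(Pe_{ij}P')_{ij}=\operatorname{tr}P\operatorname{tr}P'$ and divide by $p^2$. The insertion of $e_{ij}$ before the first letter of $\Phi$ produces $\langle\Phi\rangle\Pi$. Consequently, under $\mathbb E[\,\cdot\mid T]$, this monomial equals a signed sum of terms of three kinds:

- $\langle\Phi_1\rangle\langle\Phi_2\rangle\Pi$, where $\Phi=\Phi_1\Phi_2$ and both words are nonempty;
- $\langle\Phi B_UA\rangle\Pi$ and $\langle\Phi AB_U\rangle\Pi$, from the exponential;
- $p^{-2}$ times a monomial, from the derivative of $\Pi$.

Start from $\langle\dot B_UA\rangle$ and iterate. Stop on a term as soon as (i) it has no mixed word, (ii) it has $k$ letters $B_U$, or (iii) it carries $p^{-2}$. A splitting keeps the letters and increases the number of traces. The number of steps is therefore bounded in terms of $k$.

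Conditioning decreases variance, and the law of a monomial does not depend on $U$. We may thus bound each final term at $U=I$, using the Gaussian Poincaré inequality. All moments of $\|A\|$ are bounded. The differential of $G\mapsto A$, in Frobenius norms, is $O(p^{-1/2})$ in every $L^q$. The gradient in $A$ of a monomial with $j$ letters $B$ is at most $p^{-1}\beta^j\|\dot B\|_F$ times a polynomial in $\|A\|$. Its standard deviation is therefore $O(p^{-3/2}\beta^j\|\dot B\|_F)$.

After multiplication by $p^2$, terms of types (ii) and (iii) contribute $O(\sqrt p\,\beta^k\|\dot B\|_F)$ and $O(p^{-3/2}\|\dot B\|_F)$.

A term of type (i) is a bounded multiple of $\langle\dot BB^j\rangle$ times a product of moments $\langle A^l\rangle$. That product has standard deviation $O(1/p)$, so the term contributes $O(|\operatorname{tr}\dot BB^j|)$. This vanishes for $j=0$ and is $O(\|\dot B\|_F\|B\|_F)$ otherwise. ∎

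Fix an event $\mathcal E$ in the space of shapes. Put $H(S,M)=\mathcal W(S^{-1/2}MS^{-1/2})(\mathcal E)$ when $S$ and $M$ are positive definite, and $H=0$ otherwise.

**Lemma 6 (One observation).** Let $S_0$ and $M_0$ be Hermitian and within $1/4$ of $I$ in operator norm. Define
$$h(x,y)=\mathbb E_\theta H(S_0+x\Theta/n,\ M_0+y\Theta/n).$$
For every fixed $J\ge2$ and all real $x,y$,
$$h(x,y)=h(0,0)+\sum_{2\le i+j\le J}h_{ij}x^iy^j+O\big(c^{(J+1)/2}(|x|+|y|)^{J+1}\big),$$
where $|h_{ij}|\lesssim c^{(i+j)/2}$. The constants depend only on $J$.

*Proof.* Let $\rho=\epsilon_0/\sqrt c$, with $\epsilon_0$ a small absolute constant. We show that $h$ extends to a bounded holomorphic function on $|x|,|y|\le\rho$. Set
$$S_x=S_0-\tfrac xnI,\qquad P=S_x^{-1/2}\theta\theta^HS_x^{-1/2},\qquad R_1=S_x^{-1/2}\big(M_0-\tfrac ynI\big)S_x^{-1/2},$$
$$R=(I+xcP)^{-1/2}(R_1+ycP)(I+xcP)^{-1/2}.$$
This matrix is holomorphic in $(x,y)$. For real arguments it has the eigenvalues of $(S_0+x\Theta/n)^{-1}(M_0+y\Theta/n)$. Hence
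$$h(x,y)=\int\chi(G)\,\mathbb E_\theta\varphi_R(G)\,dG,\qquad\varphi_R(G)=\pi^{-np}(\det R)^{-n}e^{-\operatorname{tr}R^{-1}GG^H},$$
for a fixed function $0\le\chi\le1$. This formula defines the extension.

Let $R_0$ be the value of $R$ at the origin, and put $E_\theta=R_0^{-1/2}RR_0^{-1/2}-I$. As $P$ has rank one, $(I+xcP)^{-1/2}=I+\alpha P$ with $|\alpha|\lesssim\rho c$. Therefore
$$E_\theta=E_0+\sum_{j=1}^3\alpha_j(\theta)\,A_j\theta\theta^HA_j',\qquad\|E_0\|\lesssim\rho/n,\qquad|\alpha_j|\lesssim\rho c,$$
where $E_0,A_j,A_j'$ do not depend on $\theta$, and $A_j,A_j'$ have bounded norms.

Let $\theta'$ be an independent copy of $\theta$. The Cauchy–Schwarz inequality with respect to $\varphi_{R_0}$ and a Gaussian integration give
$$|h|^2\le\mathbb E\,\big|\det(I-E_\theta E_{\theta'}^H)\big|^{-n}\le\mathbb E\exp\big(n|\operatorname{tr}E_\theta E_{\theta'}^H|+n\|E_\theta E_{\theta'}^H\|_F^2\big).$$
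The exponent is at most $C\epsilon_0^2(1+p\max_Z|\theta^HZ\theta'|^2)$, where $Z$ ranges over a bounded number of deterministic matrices of bounded norm. For a unit vector $e$ and $0\le t<1$, we have $\mathbb E\exp(tp|\theta^He|^2)\le(1-t)^{-1}$. Thus $|h|\le C$ when $\epsilon_0$ is small.

Cauchy's estimates give the bounds on the coefficients, and the remainder bound for $|x|+|y|\le\rho/2$. For other real arguments the remainder bound follows from $0\le h\le1$. The linear terms vanish because $H$ is smooth near $(S_0,M_0)$ and $\mathbb E\Theta=0$. ∎

### Appendix C. Proof of Theorem IV.1

The hypothesis and (A3) give $b^2\log p\to0$.

*Step 1: removing the remainder.* Put $\widetilde S=I+L(r)$ and $\widetilde M=I+L(v)$. Apply Lemma 5 to $S^{-1/2}MS^{-1/2}$ and $\widetilde S^{-1/2}\widetilde M\widetilde S^{-1/2}$. By (7) and Lemma 4,
$$\|B_j\|_F=O_P(\sqrt{sp}),\qquad\beta=O_P(\sqrt s+\sqrt c\log n),\qquad\|B_1-B_0\|_F=O_P\Big(\frac{\|D\|_F+c}{\sqrt c}\Big).$$
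By (A3), we can fix $k$ such that $\sqrt p\,(\sqrt c\log n)^k\to0$. As $sp\ge1$, the bound of Lemma 5 is then $O_P(\sqrt{sn}\,(\|D\|_F+c))$.

This tends to zero in probability. Indeed $\sqrt{sn}\,c=b\to0$. If $s\to0$, then $sn\lambda^2=s+b^2\log p\to0$. If $s$ is bounded below, the last assertion of Lemma 4 applies. Lemma 3 and bounded convergence now give, uniformly in $\mathcal E$,
$$\mathbb P(M\in\mathcal E)=\mathbb EH(I+L(r),I+L(v))+o(1). \tag{9}$$

Put $\tilde v_i=w_ir_i$. The shape $[\widehat\Sigma_w]$ is $I$ plus $L(\tilde v)$ divided by the sample mean of $\tilde v$. It therefore differs from $I+L(\tilde v)$ by $O_P(c)$ in Frobenius norm. Also $\mathbb E(\tilde v-r)^2=\sigma_1\mathbb Er^2$. So (9) holds for $[\widehat\Sigma_w]$, with $\tilde v$ in place of $v$.

*Step 2: comparing moments.* Let $m_{ij}=\mathbb Er^iv^j-\mathbb Er^i\tilde v^j$.

- If $i+j=2$, then $m_{ij}=0$ by (4).
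- If $i+j=3$ and $i\ge1$, then $m_{ij}=O(1/p)$ by (3) and (4). Moreover $m_{03}=\mathbb E\omega^3-\mathbb Ew^3+O(1/p)$.
- For fixed $i+j\ge4$, $m_{ij}=O(s)$. Indeed, $r$, $v$ and $\tilde v$ have means $1+O(1/p)$, and each of their absolute moments about $1$ of order at least two is $O(s)$. Expanding around $(1,1)$ shows that both moments are $1+O(s)$.

*Step 3: replacement.* In (9), replace $v_l$ by $\tilde v_l$ one index at a time. Let $S_0$ and $M_0$ be the two arguments of $H$ with the $l$-th terms removed. They are independent of $(r_l,v_l,\tilde v_l,\theta_l)$. By Lemma 2(a) and the Gamma tail bound, they are within $1/4$ of $I$ outside an event of probability $O(n^{-2})$.

Apply Lemma 6 with $J$ so large that $nc^{(J+1)/2}\to0$. The $n$ replacements change the expectation by at most
$$Cn\Big(c^{3/2}\big(|\mathbb E\omega^3-\mathbb Ew^3|+1/p\big)+c^2s\Big)+o(1).$$
Here $nc^{3/2}=\sqrt{p^3/n}$, $nc^{3/2}/p=\sqrt c\to0$ and $nc^2s=b^2\to0$. Taking the supremum over $\mathcal E$ proves the theorem. ∎

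### Appendix D. Proof of Theorem III.1

**Part 1.** We may assume $\eta_n\le1$. Then $\sigma_1p^2\log p/n=\eta_n\sqrt c\log p\to0$, so Theorem IV.1 applies. Let $w=\vartheta_1$ with probability $1/\vartheta_1$, and $w=0$ otherwise. By Lemma 1 and (2),
$$\mathbb E\omega^3-\mathbb Ew^3=\Delta+O(1/p)=O(s).$$
Hence $d_{\rm TV}(M,[W_N])\le C\eta_n+o(1)$, where $N$ is binomial with parameters $n$ and $1/\vartheta_1$.

The Wishart density defines $W_a$ for real $a>p$. If $\psi_1$ is the trigamma function, the Fisher information in $a$ is
$$\sum_{j=1}^p\psi_1(a-j+1)-\frac pa\le\frac p{a-p}-\frac pa .$$
Thus $d_{\rm TV}(W_a,W_{a'})\lesssim c|a-a'|$ when $a,a'\asymp n$. Finally, $c\,|N-\lfloor n/\vartheta_1\rfloor|=O_P(b+c)\to0$. This proves Part 1.

**Part 2.** Suppose $\eta_n\gtrsim1$. Then $sp\sqrt c\gtrsim1$, $s\gg1/p$ and $s\asymp\sigma_1\asymp\Delta$. Define
$$Z(M)=c^{-3/2}\Big(\operatorname{tr}(M-I)^3-\frac1p\big(\operatorname{tr}(M-I)^2\big)^2\Big).$$
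Below, $\zeta$ denotes a centered random variable with bounded variance, which may change from line to line. We shall prove that
$$Z(M)=\Delta\,p\sqrt c\,(1+o_P(1))+\zeta. \tag{10}$$

*Step 1: moments of the linear part.* Let $y=v$ if $s$ is bounded below, and $y=v-r$ if $s\to0$. In both cases $\mathbb Ey^2\asymp s$, and $\mathbb E|y|^j\lesssim s$ for fixed $j\ge2$. Put $Y_0=L(y)$. Then
$$\operatorname{tr}Y_0^2=pc\,\mathbb Ey^2\,(1+o_P(1)),\qquad\operatorname{tr}Y_0^3=pc^2\big(\mathbb Ey^3+o_P(s)\big)+(sc)^{3/2}\zeta. \tag{11}$$
To see this, expand the traces. The terms with equal indices give the main terms, because $\operatorname{tr}\Theta^2=p(p-1)$, $\operatorname{tr}\Theta^3=p(p-1)(p-2)$ and $ns\to\infty$. All other terms are centered.

By (6) and $\Theta^2=(p-2)\Theta+(p-1)I$, the sums over two distinct indices have standard deviations $O(sc)$ and $O(sc^2)$, respectively. The sum over three distinct indices has variance $O(s^3c^3)$, since $\mathbb E|\operatorname{tr}\Theta_1\Theta_2\Theta_3|^2\le\mathbb E\|\Theta_1\Theta_2\|_F^2\le p^3$.

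*Step 2: the remainder.* Let $Y=M-I$ in the first case and $Y=M-S$ in the second. Put $D'=Y-Y_0$. By (7), $D'$ satisfies the bounds of Lemma 4. We claim that
$$\|D'\|_F=O_P(b\sqrt c),\qquad\|D'\|_F=o_P(c\sqrt p). \tag{12}$$
As $b^2\gtrsim\sqrt c$, the first bound follows from
$$\frac{\lambda^2(1+b^2)}{b^2c}\lesssim\Big(\frac1p+c\log p\Big)c^{-1/2}\lesssim1 .$$
For the second, $\lambda^2(1+b^2)/(c^2p)=n/p^3+o(1)$. Since $n/p^3\lesssim s^2$, this tends to zero unless $s\asymp1$ and $n\asymp p^3$. In that case the refined bound $\|D'\|_F=o_P(n^{-1/2})$ gives the claim.

We have $\|Y_0\|_F=O_P(b)$ and $\|Y_0\|+\|D'\|=O_P(\mu)$, where $\mu=b/\sqrt p+c\log n$. By (12),
$$|\operatorname{tr}Y^2-\operatorname{tr}Y_0^2|=o_P(b^2),\qquad|\operatorname{tr}Y^3-\operatorname{tr}Y_0^3|=O_P(\mu b\|D'\|_F)=o_P(b^2c).$$
So (11) also holds for $Y$. When $s$ is bounded below this proves (10), because $\mathbb Ev^3-(\mathbb Ev^2)^2=\Delta+o(1)$.

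*Step 3: the statistic under $\mathcal W(R)$.* Let $\langle R\rangle=1$ and $\|R-I\|\le\sqrt c$. Put $e_j=\langle(R-I)^j\rangle$ and $T=R^{1/2}GG^HR^{1/2}/n$. Wick's formula gives
$$\mathbb E\langle(T-I)^2\rangle=e_2+c,\qquad\mathbb E\langle(T-I)^3\rangle=e_3+3ce_2+c^2+O(n^{-2}).$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{tr}(T-I)^j\lesssim c^j$ for $j\le3$. In particular $\langle T\rangle=1+O_P(\sqrt c/p)$. Expanding $[T]=T/\langle T\rangle$, we obtain, uniformly in $R$,
$$Z([T])=pc^{-3/2}(e_3+ce_2-e_2^2)+\zeta+o_P(1). \tag{13}$$
Here $\zeta$ is the centered version of $c^{-3/2}\big(\operatorname{tr}(T-I)^3-3(e_2+c)\operatorname{tr}(T-I)\big)$.

*Step 4: the case $s\to0$.* Take $R=[I+S^{-1/2}YS^{-1/2}]$ in Lemma 3. Since $\operatorname{tr}Y=0$ and $\|S-I\|=O_P(\sqrt c)$,
$$\|R-I-Y\|_F=O_P(b\sqrt c),\qquad\|R-I\|=O_P(\mu)=o_P(\sqrt c).$$
Hence (11) holds for $R-I$ as well. Its last term is now $o_P(psc^2)$, because $1/(p\sqrt c)\lesssim s$. Therefore
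$$e_3+ce_2-e_2^2=c^2\big(\mathbb Ey^3+\mathbb Ey^2+o_P(s)\big)=c^2\big(\Delta+o_P(s)\big).$$
The second equality uses $s\gg1/p$ and $\Delta=\mathbb E(\omega-1)^3+\operatorname{Var}\omega-(\operatorname{Var}\omega)^2$. Applying (13) conditionally on $R$ proves (10) in distribution.

*Step 5: comparison with any Wishart law.* Let $\nu=\nu_n$ be arbitrary. The second-moment computation of Step 1 gives
$$\|[W_\nu]-I\|_F^2=(1+o_P(1))\frac{p^2}{\nu},\qquad\|M-I\|_F^2=(1+o_P(1))\frac{p^2\,\mathbb Ev^2}{n}.$$
So $d_n(\nu)\to1$ if $\nu/n\to0$ or $\nu/n\to\infty$. We may therefore assume $\nu\asymp n$. Then (13), with $R=I$ and sample size $\nu$, gives $Z([W_\nu])=\zeta+o_P(1)$.

Recall that $\Delta p\sqrt c\asymp\eta_n$. If $\eta_n\to\infty$, then (10) and Chebyshev's inequality show that the event $\{Z>\Delta p\sqrt c/2\}$ separates the two laws. Thus $d_n(\nu)\to1$.

Otherwise, along a subsequence, $\Delta p\sqrt c\to h\in(0,\infty)$. Truncate $Z$ to $[-A,A]$, with $A\ge2h$. Since the variances of the $\zeta$ are bounded, the two expectations of the truncated statistic differ by at least $h-C/A-o(1)$. For $A$ large, this gives $\liminf d_n(\nu)\ge h/(4A)>0$. ∎
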